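# Complete Independence of the Learning Problems in Wrapper Induction

Claude

*Autonomous unpublished manuscript*

## Abstract

Grieser and Lange split the task of learning island wrappers into three kinds of language learning problems. They showed that these problems and the problem of learning the delimiter languages directly are pairwise independent.

We prove that the four problems are completely independent. Given any four indexable classes, there is one class of delimiter languages over two letters whose four problems are equivalent, in turn, to learning the given classes. The equivalence preserves oracles and the exact number of mind changes. For every alphabet, we then determine which combinations of the problems can be solvable.

We also show that infinite delimiter languages are necessary for independence. If all delimiter languages are finite, then all the problems are solvable, without any bound on the size of the languages.

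## Motivation and Introduction

A wrapper extracts information from documents by recognizing the syntax around it. In an island wrapper (Thomas 1999), this syntax is given by languages of left and right delimiters. A user who trains such a wrapper marks the information but not the delimiters, so the learner sees the delimiter languages only through certain transformations.

Grieser and Lange (2001) identified three such transformations. For a class $\mathcal C$ of delimiter languages, they lead to learning problems $LP_1(\mathcal C)$, $LP_2(\mathcal C)$ and $LP_3(\mathcal C)$. The problem of learning $\mathcal C$ itself is called $LP_0(\mathcal C)$. The main theorem of that paper says that the solvability of any one of these problems does not imply that of any other. We know of no stronger result on their relationship.

Pairwise independence leaves room for many dependencies. For instance, $LP_3$ combines the ingredients of $LP_1$ and $LP_2$, so solutions of the other problems might together yield a solution of $LP_3$. Even if they did not, they might limit its difficulty. We exclude such dependencies and locate the limits of independence.

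1. The four problems can be prescribed simultaneously and arbitrarily (Theorem 6). In particular, all 16 combinations of solvability and all quadruples of mind change numbers occur, already for regular languages over two letters (Corollary 7).
2. If the auxiliary fifth transformation of Grieser and Lange is included, exactly 24 combinations occur over two or more letters, and exactly four over one letter (Theorem 8).
3. Grieser and Lange showed that $LP_2(\mathcal C)$ is solvable if $\mathcal C$ contains only finite languages or has finite elasticity. Either condition in fact makes all the problems solvable (Theorems 10 and 11), and so makes the wrappers learnable.

Earlier learnability results for wrappers were obtained by Grieser et al. (2000) in terms of elementary formal systems. To our knowledge, their positive result assumes a fixed bound on the size of the delimiter languages.

## Learning from Text

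Let $\Sigma$ be a finite alphabet, $\varepsilon$ the empty word, and $\langle\cdot\rangle$ a computable bijective coding of tuples of natural numbers of a given length. A nonempty class of languages is *indexable* if it has an enumeration $(L_j)_{j\in\mathbb N}$ with uniformly decidable membership, called an *indexing*. When convenient, we identify words with natural numbers.

We use the model of Gold (1967). A *text* for $L$ lists exactly the elements of $L$, possibly with repetitions and pauses. An *IIM* is an algorithm that reads a text and outputs indices. It may wait before its first output. It learns a class with respect to an indexing if, on every text for a member of the class, its outputs converge to an index of that member. A class is *learnable* if this is possible for some indexing of the class. A *mind change* is the replacement of an output by a different one.

**Theorem 1 (Angluin 1980)** *A class with indexing $(L_j)$ is learnable iff there is a procedure that, given $j$, enumerates a finite set $S_j\subseteq L_j$ such that no $k$ satisfies $S_j\subseteq L_k\subsetneq L_j$.*

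The sets $S_j$ are called *tell-tales*. An IIM is obtained effectively from them. At step $n$ it outputs the least $j\le n$, if there is one, such that the data lie in $L_j$ and include the part of $S_j$ enumerated in $n$ steps. Theorem 1 also shows that a class containing an infinite strictly ascending chain and its union is not learnable.

When mind changes are not counted, we use three standard facts without further mention.

- It suffices to learn with respect to an indexing $(H_h)$ of a superclass. To pass to any indexing $(L_j)$ of the class, replace the $n$-th output $h$ by the least $j\le n$ for which $L_j$ and $H_h$ agree on the first $n$ words. In particular, indexable subclasses of learnable classes are learnable.
- A parameter that can be found in the limit may be treated as known. The IIM restarts on the stored input whenever its guess of the parameter changes.
- Targets may be assumed nonempty, since an IIM can conjecture $\emptyset$ until a word appears.

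## Island Wrappers

For $L\subseteq\Sigma^*$, let $A(L)=\Sigma^*\setminus\Sigma^*L\Sigma^*$ be the set of words with no factor in $L$, and let $A^+(L)=A(L)\setminus\{\varepsilon\}$. Each of the sets $\Sigma^*L$ and $L\Sigma^*$ determines $A(L)$. For nonempty $L$, let $\mu(L)$ be the length of a shortest word in $L$.

An *island wrapper* is a tuple $W=(L_1,R_1,\dots,L_n,R_n)$ of delimiter languages. A marked document $(u_0,v_1,u_1,\dots,v_n,u_n)$ is an *example* for $W$ if

(i) $u_0\in\Sigma^*L_1$ and $u_n\in R_n\Sigma^*$,

(ii) $v_i\in A^+(R_i)$ for $1\le i\le n$,

(iii) $u_i\in R_i\,A(L_{i+1})\,L_{i+1}$ for $1\le i<n$.

From a document $d$, the wrapper extracts the tuples $(v_1,\dots,v_n)$ of all examples whose concatenation is $d$. A *marked text* lists all examples. To learn $W$ is to converge, on each marked text, to a wrapper that extracts the same tuples from every document.

We allow the gaps outside the islands to be empty. This is the convention in the transformations of Grieser and Lange, although their definition of wrappers asks for nonempty gaps.

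## Learning Island Wrappers

### The derived learning problems

Let $\#\notin\Sigma$. The transformations of Grieser and Lange (2001) are

$$
\begin{aligned}
T_0(L)&=L, & T_1(L)&=\Sigma^*L,\\
T_2(L)&=A^+(L)\,\#\,L\Sigma^*, & T_3(L,L')&=A^+(L)\,\#\,L\,A(L')\,L',
\end{aligned}
$$

together with the auxiliary transformation $T_4(L)=L\Sigma^*$.

**Definition 1** For an indexable class $\mathcal C$, let $T_i(\mathcal C)$ be the class of all values of $T_i$ on arguments from $\mathcal C$. The problem $LP_i(\mathcal C)$ is *solvable* if $T_i(\mathcal C)$ is learnable. The *profile* of $\mathcal C$ is the set of all $i\in\{0,\dots,4\}$ for which $LP_i(\mathcal C)$ is solvable.

We record two connections between the transformations. The first is implicit in the treatment of $LP_2$ by Grieser and Lange.

**Lemma 2** *If $LP_4(\mathcal C)$ is solvable, then so is $LP_2(\mathcal C)$.*

*Proof.* In a text for a nonempty $T_2(L)$, the parts after $\#$ form a text for $L\Sigma^*$. From it, find in the limit some $K\in\mathcal C$ with $K\Sigma^*=L\Sigma^*$. Then $T_2(K)=T_2(L)$. □

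**Lemma 3** *Let $T_3(L,L')\ne\emptyset$ and $X=L\,A(L')\,L'$. Then*

$$
\begin{aligned}
\Sigma^*L'&=\Sigma^*\{w\mid uw\in X\text{ for some }u\text{ of length }\mu(L)\},\\
L\Sigma^*&=\{w\mid wu\in X\text{ for some }u\text{ of length }\mu(L')\}\,\Sigma^*.
\end{aligned}
$$

*Moreover, $\mu(L)$ and $\mu(L')$ can be found in the limit from any text for $T_3(L,L')$.*

*Proof.* Suppose $uw=lxl'$ with $l\in L$, $l'\in L'$ and $|u|=\mu(L)$. Since $|l|\ge|u|$, the word $l'$ is a suffix of $w$. Conversely, $lL'\subseteq X$ for a shortest $l\in L$. This proves the first equation, and the second is symmetric.

The number $\mu(L)$ is the least length of a nonempty word that never occurs as the part before $\#$. Finally, $\mu(L)+\mu(L')=\mu(X)$. □

An IIM for $LP_3$ may therefore act as if it also had texts for $T_1(L')$ and $T_4(L)$.

### Relations between the learning problems

The result to be strengthened is the following. Its printed statement uses the indices $1,\dots,4$, but the underlying definition and the proof concern $0,\dots,3$.

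**Theorem 4 (Grieser & Lange 2001)** *For distinct $i,j\in\{0,1,2,3\}$, there is an indexable class whose profile contains $i$ but not $j$.*

An example illustrates our method. Let $\Sigma=\{a,b\}$ and, for $D\subseteq\mathbb N$, let

$$L_D=\{ab\}\cup ba^*\cup\{aba^{k+1}\mid k\in D\}.$$

Here $A(L_D)=a^*$. The word $aba^{k+1}$ can be read as the delimiter $ab$ followed by a gap. It can also be read as a gap followed by the delimiter $ba^{k+1}$. Thus $D$ has no effect on $T_1$, $T_2$ or $T_3$, while $T_0$ displays it completely.

Redundant delimiters already occur in an example of Grieser and Lange. We use them to hide information from selected transformations. By Lemma 3, however, information visible in $T_1$ or $T_2$ cannot be hidden from $T_3$. We make such information harmless by adding a word that names it. This word is in turn hidden from $T_1$ and $T_2$.

The next notion describes the resulting classes. It is a restrictive form of the reductions between learning problems studied by Jain and Sharma (1994).

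**Definition 2** Let $\mathcal D$ be an indexable class of subsets of $\mathbb N$, and let $I=\{0\}$ or $I=\mathbb N$. A class $\mathcal E=\{E(t,D)\mid t\in I,\ D\in\mathcal D\}$ *consists of labelled copies of* $\mathcal D$ if (i) and (ii) hold.

(i) From $t$ and a word $w$ one can compute a monotone Boolean formula, built from constants and atoms "$k\in D$", that for every $D\in\mathcal D$ is true iff $w\in E(t,D)$.

(ii) There are computable sequences of words $(p_s)_{s\in I}$ and $(q_k)_{k\in\mathbb N}$ such that, for all $t$ and $D$,
$$p_s\in E(t,D)\iff s=t,\qquad q_k\in E(t,D)\iff k\in D.$$

If $I=\{0\}$, we call $\mathcal E$ a *copy* of $\mathcal D$.

**Lemma 5** *Let $\mathcal E$ consist of labelled copies of $\mathcal D$. Relative to any oracle, $\mathcal E$ is learnable iff $\mathcal D$ is. For every $m$, the same holds for learning with at most $m$ mind changes.*

*Proof.* Let $M$ learn $\mathcal D$ with respect to $(D_j)$. By (i), the sets $E(t,D_j)$ form an indexing of $\mathcal E$. On a text for $E(t,D)$, wait until some $p_s$ appears, which reveals $t$. Enumerating the $k$ for which $q_k$ appears gives a text for $D$. Run $M$ on this text, and replace each output $j$ by the index of the pair $(t,j)$.

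Conversely, let $M$ learn $\mathcal E$ with respect to $(E_j)$. The sets $\{k\mid q_k\in E_j\}$ form an indexing of $\mathcal D$. Since the formulas in (i) are monotone, a text for $D$ can be converted effectively into a text for $E(0,D)$. Run $M$ on that text and repeat its outputs.

Neither translation uses an oracle or adds a mind change. □

**Theorem 6** *Let $|\Sigma|\ge2$, and let $\mathcal D_0,\mathcal D_1,\mathcal D_2,\mathcal D_3$ be arbitrary indexable classes. There is an indexable class $\mathcal C$ over $\Sigma$ such that*

*(i) $T_1(\mathcal C)$ is a copy of $\mathcal D_1$,*

*(ii) $T_2(\mathcal C)$ and $T_4(\mathcal C)$ are copies of $\mathcal D_2$,*

*(iii) $T_0(\mathcal C)$ and $T_3(\mathcal C)$ consist of labelled copies of $\mathcal D_0$ and $\mathcal D_3$, respectively.*

*Hence, for each $i\le 3$, the problem $LP_i(\mathcal C)$ can be solved with exactly the oracles and mind change bounds with which $\mathcal D_i$ can be learned. If all members of the $\mathcal D_i$ are finite or cofinite, then all members of $\mathcal C$ are regular.*

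*Proof.* Fix distinct letters $a,b$, and put $\Gamma=\Sigma\setminus\{b\}$. Regard the $\mathcal D_i$ as classes of subsets of $\mathbb N$, and fix an indexing of each. Given $(j_0,j_1,j_2,j_3)\in\mathbb N^4$, let $D_i$ be the member of $\mathcal D_i$ with index $j_i$. Put $r=\langle j_1,j_2,j_3\rangle$ and $t=\langle j_1,j_2\rangle$, and define

$$
\begin{aligned}
B&=\{b,abb\}\cup bba^*\cup bba^*b,\\
Z_0&=\{abba^{2k+1}\mid k\in D_0\}\cup\{abba^{2r+2}\},\\
Z_1&=\{ba^{k+1}\mid k\in D_1\},\\
Z_2&=\{a^{k+1}b\mid k\in D_2\},\\
Z_3&=\{abba^kb\mid k\in D_3\},\\
y_t&=ba^{t+1}bb.
\end{aligned}
$$

The set $P_t=B\cup Z_1\cup Z_2\cup\{y_t\}$ depends only on $t$ and is decidable uniformly in $t$. Let $\mathcal C$ consist of all the languages

$$L=P_t\cup Z_0\cup Z_3 .$$

This class is indexable, and the assertion about regularity is immediate. The six parts of $L$ are pairwise disjoint. Each word of $L$ contains one, two or three letters $b$, and $b\in L$. Hence $A(L)=\Gamma^*$ for every $L\in\mathcal C$.

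For each transformation, we give a representation that involves only the label and the relevant set $D_i$. Condition (i) of Definition 2 then follows by taking a disjunction over the finitely many factorizations of $w$. We also give the words required in condition (ii).

*The class $T_0(\mathcal C)$.* The language $L$ is determined by the label $r$ and by $D_0$. Take $p_s=abba^{2s+2}$ and $q_k=abba^{2k+1}$.

*The class $T_1(\mathcal C)$.* Every word of $Z_0$ has a suffix in $bba^*$, and every word of $Z_2\cup Z_3\cup\{y_t\}$ ends in $b$. Therefore

$$\Sigma^*L=\Sigma^*(B\cup Z_1).$$

Take $p_0=b$ and $q_k=ba^{k+1}$. No proper suffix of $q_k$ contains $b$. So $q_k\in\Sigma^*L$ iff $q_k\in L$, that is, iff $k\in D_1$.

*The classes $T_4(\mathcal C)$ and $T_2(\mathcal C)$.* Every word of $Z_0\cup Z_3$ begins with $abb$, and every word of $Z_1\cup\{y_t\}$ begins with $b$. Therefore

$$L\Sigma^*=(B\cup Z_2)\Sigma^*.$$

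For $T_4$, take $p_0=b$ and $q_k=a^{k+1}b$, and argue as for $T_1$. Since $T_2(L)=\Gamma^+\#\,T_4(L)$, prefixing these words with $a\#$ settles $T_2$.

*The class $T_3(\mathcal C)$.* Let $L'\in\mathcal C$ have parameter $t'$ in place of $t$. For every member of $\mathcal C$ we have $Z_0\subseteq Ba^*$ and $Z_0\cup Z_3\subseteq aB$. Thus $L\Gamma^*=(P_t\cup Z_3)\Gamma^*$ and $\Gamma^*L'=\Gamma^*P_{t'}$. This gives

$$T_3(L,L')=\Gamma^+\,\#\,(P_t\cup Z_3)\,\Gamma^*\,P_{t'} .$$

The right side depends only on the label $\langle t,t'\rangle$ and on the set $D_3$ used in $L$. Every combination of a label with a member of $\mathcal D_3$ occurs.

Let $u$ and $u'$ each contain exactly three letters $b$, where $u$ ends in $b$ and $u'$ begins with $b$. We claim that

$$uau'\in(P_t\cup Z_3)\Gamma^*P_{t'}\iff u\in P_t\cup Z_3\ \text{ and }\ u'\in P_{t'}.$$

The implication from right to left is clear. For the converse, note that both outer factors of a factorization must contain three letters $b$. Such words in $P_t\cup Z_3$ end in $b$, and such words in $P_{t'}$ begin with $b$. Hence the outer factors are $u$ and $u'$.

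We may therefore take

$$p_{\langle s,s'\rangle}=a\#\,y_s\,a\,y_{s'},\qquad q_k=a\#\,(abba^kb)\,a\,(bbb).$$

This proves (i) to (iii). The assertion about oracles and mind changes follows from Lemma 5. □

The labels in (iii) cannot be dropped. Indeed, if $T_0(\mathcal C)$ is finite, then so is $T_1(\mathcal C)$. Likewise, if $T_3(\mathcal C)$ consists of one nonempty language, then $T_1(\mathcal C)$ has only one member, by Lemma 3.

Let the *mind change number* of a class be the least $m$ such that it can be learned with at most $m$ mind changes. We write $*$ if the class is learnable but there is no such $m$, and $\infty$ if it is not learnable.

**Corollary 7** *Let $|\Sigma|\ge2$ and $m_0,\dots,m_3\in\mathbb N\cup\{*,\infty\}$. There is an indexable class $\mathcal C$ of regular languages such that $T_i(\mathcal C)$ has mind change number $m_i$ for all $i\le3$.*

*Proof.* Let $I_n=\{0,\dots,n\}$. The class $\{I_0,\dots,I_m\}$ is learned with $m$ mind changes by following the maximum of the data. Presenting these sets one after another forces $m$ mind changes on any IIM for the class. It follows that $\{I_n\mid n\in\mathbb N\}$ has mind change number $*$. Adding the set $\mathbb N$ makes that class unlearnable. Choose each $\mathcal D_i$ among these classes and apply Theorem 6. □

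We can now list all profiles over all alphabets.

**Theorem 8** *Let $J\subseteq\{0,\dots,4\}$.*

*(i) If $|\Sigma|\ge2$, then $J$ is a profile iff $4\in J$ implies $2\in J$.*

*(ii) If $|\Sigma|=1$, then $J$ is a profile iff $\{1,2,4\}\subseteq J$.*

*In both cases, every profile is attained by a class of regular languages.*

*Proof.* (i) Necessity is Lemma 2. If $J$ contains both or neither of 2 and 4, use Theorem 6 with the classes from the proof of Corollary 7.

It remains to treat $2\in J$ and $4\notin J$. Let $\mathcal C$ be the class just obtained for $J\cup\{4\}$. Let $\mathcal K$ consist of

$$K_\infty=ba^*b,\qquad K_n=\{ba^kb\mid k\le n\}\cup\{ba^{n+1}ba\}\quad(n\in\mathbb N).$$

Each of these languages contains $bb$. In each of them, no word is a proper prefix or a proper suffix of another. We show that $\mathcal C\cup\mathcal K$ has profile $J$.

The sets $K_n\Sigma^*$ ascend strictly to $K_\infty\Sigma^*$, so $LP_4$ is unsolvable. Problems that are unsolvable for $\mathcal C$ remain so. We must solve $LP_i(\mathcal C\cup\mathcal K)$ for each $i\in J$.

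*Case $i\in\{0,1\}$.* We have $b\in T_i(L)$ iff $L\in\mathcal C$. For $L\in\mathcal K$, we have $ba^{n+1}ba\in T_i(L)$ iff $L=K_n$. So we can find in the limit whether $L\in\mathcal K$ and, if so, which member it is. If $L\in\mathcal C$, use the IIM for $T_i(\mathcal C)$.

*Case $i=2$.* We have $b\in A^+(L)$ iff $L\in\mathcal K$. Further, $ba^kb\in A^+(K_n)$ iff $k>n$, and no such word is in $A^+(K_\infty)$. Hence the parts before $\#$ allow the same procedure.

*Case $i=3$.* Let the target be $T_3(L,L')$, and put $X=L\,A(L')\,L'$. Apply the test from Case $i=2$ to $L$. By Lemma 3, we can also apply the test from Case $i=1$ to $L'$; this test does not require $1\in J$. We thus find in the limit which arguments lie in $\mathcal K$, and we identify those arguments. If both lie in $\mathcal K$, we are done. If neither does, use the IIM for $T_3(\mathcal C)$.

Suppose $L\in\mathcal K$ and $L'\in\mathcal C$. Then $X=L\Gamma^*P_{t'}$, and only $t'$ is missing. The only prefix of $bb\,y_s$ in $L$ is $bb$. Hence $bb\,y_s\in X$ iff $s=t'$, and the text reveals $t'$.

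Suppose $L\in\mathcal C$ and $L'\in\mathcal K$, and put $A=A(L')$. All words of $L'$ begin with $b$, so $aA\subseteq A$ and $Z_0A\subseteq BA$. Thus $X=(P_t\cup Z_3)AL'$. If $u$ contains exactly three letters $b$ and ends in $b$, then

$$u\,bbb\in X\iff ub\in(P_t\cup Z_3)A\iff u\in P_t\cup Z_3 .$$

The first equivalence holds because $bb$ is the only suffix of $u\,bbb$ in $L'$. For the second, note that $b\in A$, that no word of $A$ contains $bb$, and that no word of $P_t\cup Z_3$ has four letters $b$. The choice $u=y_s$ reveals $t$, and the choice $u=abba^kb$ yields a text for $D_3$. Since $3\in J$, the class $\mathcal D_3$ is learnable, and the target can be identified.

(ii) Let $\Sigma=\{a\}$. For $i\in\{1,2,4\}$, a nonempty $T_i(L)$ is determined by $\mu(L)$, which can be read from a text in the limit. So these three problems are always solvable.

Identify $a^n$ with $n$. If $L$ and $L'$ both have minimum 2, then $T_3(L,L')$ is $a\#$ followed by the sumset $L+\{0,1\}+L'$. Put

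$$U=\{3\}\cup\{2,4,6,\dots\},\qquad V_n=[2,n+5],\qquad V_\infty=[2,\infty).$$

The sumset is $[4,\infty)$ whenever both arguments contain $U$. For $L=L'=V_n$ it is $[4,2n+11]$, and these intervals ascend strictly to $[4,\infty)$. We obtain the following table.

| class | $LP_0$ | $LP_3$ |
|---|---|---|
| $\{U\}$ | solvable | solvable |
| $\{U\cup V_n : n\le\infty\}$ | unsolvable | solvable |
| $\{U\}\cup\{V_n : n<\infty\}$ | solvable | unsolvable |
| $\{V_n : n\le\infty\}$ | unsolvable | unsolvable |

Each negative entry comes from an ascending chain and its union. For $LP_0$ in the third row, conjecture $U$ until 5 appears, and then follow the maximum of the data. The other positive entries concern classes with one member. □

### The third learning problem

The delimiter languages in Theorem 6 are infinite. We now show that this is unavoidable, since finite languages make every problem solvable. The difficulty lies in $LP_3$. A word of $L\,A(L')\,L'$ may have many factorizations, and a competing hypothesis may use very long delimiters to imitate any given sample. The next lemma shows that a large enough sample nevertheless suffices.

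**Lemma 9** *Let $F,L,L'$ be nonempty sets of nonempty words of length at most $m$. Put $A=A(F)$, $X=LAL'$ and $N=|\Sigma|^m+6m$. Let $K,K'$ be nonempty languages with $\mu(K)\ge\mu(L)$ and $\mu(K')\ge\mu(L')$. If $KAK'\subseteq X$ and $KAK'$ contains every word of $X$ of length at most $N$, then $KAK'=X$.*

*Proof.* Call an occurrence of a word of $F$ a *hit*. Let $\lambda,\lambda'\le m$ be the greatest lengths of words in $L$ and $L'$. The definition of $X$ gives:

(★) Every hit in a word of $X$ starts among the first $\lambda$ letters or ends among the last $\lambda'$ letters.

*Step 1: extendable words.* Call $z$ *extendable* if $yz\in A$ for arbitrarily long words $y$. We begin with the usual pumping argument for finitely many forbidden factors.

Let $z\in A$ have length at least $|\Sigma|^m+m$. Two of its first $|\Sigma|^m+1$ factors of length $m$ coincide. Hence $z=uvz'$, where $v\neq\varepsilon$, $|uv|\le|\Sigma|^m$, and the words $vz'$ and $z'$ have the same first $m$ letters. By induction on $n$, the word $v^nz'$ begins with these $m$ letters and lies in $A$. Thus $z'$ is extendable.

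If $A$ is finite, all its words are therefore shorter than $|\Sigma|^m+m$. Then all words of $X$ have length at most $N$, and we are done.

Assume that $A$ is infinite, so that $\varepsilon$ is extendable. Write each $z\in A$ as $qp$, where $p$ is its longest extendable suffix, and call $q$ the *head* of $z$. By the pumping argument, the lengths of heads have a maximum $h<|\Sigma|^m+m$.

If $h\ge1$, there are words $q,p$ such that

$$qp\in A,\quad |q|=h,\quad |p|\le m,\quad cp\text{ is not extendable},\tag{1}$$

where $c$ is the last letter of $q$. To see this, start with a word $qp$ whose head $q$ has length $h$. If $|p|>m$, replace $p$ by its prefix $p_0$ of length $m$. The word $cp_0$ is not extendable, because $ycp_0\in A$ and $cp\in A$ together imply $ycp\in A$.

*Step 2: for $z\in A$ and $k'\in K'$, every hit in $zk'$ ends among the last $\lambda'$ letters.*

Suppose some hit does not. Applying (★) to $kzk'$ shows that

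$$|k|<\lambda\quad\text{for all }k\in K.\tag{2}$$

Moreover, $z$ is not extendable. Otherwise some word $kyzk'\in X$ with $|y|\ge\lambda$ would violate (★). So $h\ge1$, and we may choose $q,p,c$ as in (1).

Take $l\in L$ and $l'\in L'$ of lengths $\lambda$ and $\lambda'$. The word $lqpl'\in X$ has length at most $|\Sigma|^m+4m\le N$. Hence

$$lqpl'=k_1q_1p_1k_1',$$

where $k_1\in K$, $k_1'\in K'$, and $q_1$ is the head of $q_1p_1\in A$. By (2), $|k_1q_1|<\lambda+h=|lq|$. So $cpl'$ is a suffix of $p_1k_1'$.

Since $p_1$ is extendable, $k_1yp_1k_1'\in KAK'\subseteq X$ for arbitrarily long $y$. For such $y$ with $|y|\ge\lambda$, delete the first $\lambda$ and the last $\lambda'$ letters. The remaining word ends in $cp$, and it lies in $A$ by (★). Thus $cp$ is extendable, contrary to (1).

*Step 3: long words.* Let $w=lxl'$ with $l\in L$, $x\in A$, $l'\in L'$ and $|w|>N$. Then $|x|>4m$. Let $x_1$ be the prefix of $x$ of length $2m$, and let $s$ be a shortest word of $L'$. The word $lx_1s\in X$ has length at most $4m$, so

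$$lx_1s=kzk''\quad\text{with }k\in K,\ z\in A,\ k''\in K'.$$

As $|k''|\ge|s|$, the word $k$ is a prefix of $lx_1$. Write $lx=ky$.

We claim that $y\in A$. Since $x\in A$, a hit in $y$ would start in $l$, and it would reach at most $m-1$ letters into $x$. It would then be a hit in $zk''$ followed by more than $m\ge\lambda'$ letters. Step 2 excludes this.

The hypotheses of the lemma are preserved if we reverse all words and exchange $(L,K)$ with $(L',K')$. The same argument therefore gives $xl'=y'k'$ with $y'\in A$, $k'\in K'$ and $|k'|\le|l'|+2m$.

Since $|x|>4m$, the prefix $k$ and the suffix $k'$ of $w$ do not overlap. Write $w=kvk'$. A hit in $v$ cannot meet both $l$ and $l'$. It would thus lie within $lx$ or $xl'$, and hence within $y$ or $y'$. This is impossible, so $v\in A$ and $w\in KAK'$. □

**Theorem 10** *Every indexable class of finite languages has profile $\{0,1,2,3,4\}$.*

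*Proof.* It suffices to treat the class of all finite languages, indexed by explicit lists. For $i\in\{0,1,4\}$, the inclusion $L\subseteq T_i(K)$ implies $T_i(L)\subseteq T_i(K)$. So $L$ is a tell-tale for $T_i(L)$. Lemma 2 then settles $i=2$.

Now let $L,L'$ be finite. Choose $m\ge1$ bounding the lengths of their words, put $N=|\Sigma|^m+6m$, and compute

$$S=\{v\#w\in T_3(L,L')\mid |v|\le m,\ |w|\le N\}.$$

We show that $S$ is a tell-tale. We may assume that $T_3(L,L')$ is nonempty. Then $S$ is nonempty, and $L,L'$ are nonempty sets of nonempty words.

Suppose $S\subseteq T_3(K,K')\subseteq T_3(L,L')$. Put $X=L\,A(L')\,L'$ and $Y=K\,A(K')\,K'$. Comparing the parts before and after $\#$ gives two facts:

- $A^+(K)$ and $A^+(L)$ agree on words of length at most $m$.
- $Y\subseteq X$, and $Y$ contains all words of $X$ of length at most $N$.

The first fact gives $\mu(K)=\mu(L)$. The second gives $\mu(Y)=\mu(X)$, and hence $\mu(K')=\mu(L')$.

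By Lemma 3, the inclusion $Y\subseteq X$ now yields $\Sigma^*K'\subseteq\Sigma^*L'$ and $K\Sigma^*\subseteq L\Sigma^*$. Since $LL'\subseteq Y$, the same lemma yields $L'\subseteq\Sigma^*K'$ and $L\subseteq K\Sigma^*$. Therefore $A(K')=A(L')$ and $A(K)=A(L)$.

Lemma 9 with $F=L'$ gives $Y=X$. Thus $T_3(K,K')=T_3(L,L')$, and Theorem 1 applies. □

The other sufficient condition of Grieser and Lange extends in the same way.

**Definition 3 (Wright 1989; Motoki, Shinohara, & Wright 1991)** A class has *finite elasticity* if there are no words $w_0,w_1,\dots$ and members $L_1,L_2,\dots$ such that each $L_k$ contains $w_0,\dots,w_{k-1}$ but not $w_k$.

**Theorem 11** *Every indexable class $\mathcal C$ of finite elasticity has profile $\{0,1,2,3,4\}$.*

*Proof.* Wright (1989) showed that indexable classes of finite elasticity are learnable. We need the IIM to depend effectively on the indexing $(X_j)$, so we recall the argument. Start with $S_j=\emptyset$. Repeatedly search for $k$ and $w$ with $S_j\subseteq X_k$ and $w\in X_j\setminus X_k$, and add $w$ to $S_j$. By finite elasticity, only finitely many searches succeed. The final set is a tell-tale, so the IIM described after Theorem 1 works.

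Moriyama and Sato (1993) proved that if $\mathcal A$ and $\mathcal B$ have finite elasticity, then so does $\{LL'\mid L\in\mathcal A,\ L'\in\mathcal B\}$. A class with one member has finite elasticity. Hence $T_1(\mathcal C)$ and $T_4(\mathcal C)$ have finite elasticity, and so does $\mathcal C_A=\{LAL'\mid L,L'\in\mathcal C\}$ for every fixed language $A$. With Lemma 2, this settles every $i\ne3$.

Given a text for $T_3(L,L')$, use Lemma 3 to find in the limit $K,K'\in\mathcal C$ with $K\Sigma^*=L\Sigma^*$ and $\Sigma^*K'=\Sigma^*L'$. This provides decision procedures for $A^+(L)$ and for $A=A(L')$. Run the IIM for $\mathcal C_A$ on the parts after $\#$. The combined hypotheses converge to a correct one in the indexable class of all languages $A^+(K)\,\#\,H\,A(K')\,H'$ with $K,K',H,H'\in\mathcal C$. □

**Corollary 12** *For every $n$, the island wrappers of arity $n$ with finite delimiter languages are learnable from marked text. The same holds for the wrappers whose delimiter languages come from a fixed indexable class of finite elasticity.*

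*Proof.* The examples for $W$ correspond bijectively to the elements of

$$T_1(L_1)\times\prod_{i=1}^{n-1}T_3(R_i,L_{i+1})\times T_2(R_n).$$

Until an example appears, conjecture a fixed wrapper without examples. If one appears, the projections of the marked text are texts for the factors. Learn each factor by Theorem 10 or 11, with hypotheses that name its delimiter languages. Each component of $W$ occurs in exactly one factor, so the hypotheses combine into a wrapper. In the limit this wrapper has the same examples as $W$, and it therefore extracts the same tuples. □
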